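# Kalman smoothing in small memory: a sharp threshold at $n+1$ reads per measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classic fixed-interval smoothers store data for each of the $N$ time points. Memory can be saved by rereading the measurements, and we determine how many readings are needed. We consider linear Gaussian models with state dimension $n$ and positive definite noise covariances. The data are read-only and the output is write-only. A bound $\kappa$ on the condition number of the block tridiagonal smoothing system is given, and $\varepsilon$ is the accuracy required for the normalized system.

First, we compute all smoothed means and covariances in $n+1$ interleaved forward passes, using $O(n^3)$ words of $O(n\log(n\kappa/\varepsilon))$ bits and $O(n^4N)$ operations. The analysis includes rounding errors, and the process matrices may be singular and time-varying.

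Second, we show that $O(n^2)$ words of $O(\log(n\kappa/\varepsilon))$ bits suffice if each measurement may be read $28n+1$ times.

Finally, we prove that $n+1$ is optimal in the worst case. For fixed $P\le n$ and infinitely many $N$, there is a time-invariant model with scalar measurements, and with $\kappa$ and $1/\varepsilon$ polynomial in $N$, on which every smoother making at most $PN$ reads needs $\Omega(N^{1/P})$ bits. For fixed $n$ and polynomial $\kappa$ and $1/\varepsilon$, the memory needed therefore drops from a power of $N$ to $O(\log N)$ at exactly $n+1$ reads per measurement.

## I. Introduction

A Kalman filter processes a record of any length while holding a few $n\times n$ matrices. Smoothing is more demanding, because each estimate depends on both earlier and later data. The Rauch-Tung-Striebel (RTS) smoother [16], Mayne's smoother [14] and the two-filter smoother [5], [14] all keep the results of one complete sweep in memory.

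We study this cost for the model

$$
\begin{aligned}
x_1&=x_0+w_1,\\
x_k&=G_kx_{k-1}+w_k, && k=2,\dots,N,\\
z_k&=H_kx_k+v_k, && k=1,\dots,N.
\end{aligned}\tag{I.1}
$$

Here $x_0\in\mathbb R^n$ is given, and the noises $w_k,v_k$ are independent centered Gaussian vectors with positive definite covariances $Q_k,R_k$.

Aravkin, Bell, Burke and Pillonetto [1] showed that the classic smoothers are elimination schemes for one block tridiagonal system, and they bounded the pivot blocks that arise. Each of these schemes, including their hybrid that meets in the middle, retains order $N$ blocks. We ask what it costs to solve the same system accurately without retaining them.

*a) Smoothing with little memory.* A single state can be smoothed in the memory of a filter; see [11] for a robust implementation. For the whole trajectory there are three established approaches.

- **Checkpointing** stores some filter states and recomputes the rest [2], [6]. With $P$ reads per measurement it stores $O(PN^{1/P})$ states. With $O(\log N)$ reads it stores $O(\log N)$ states. Binomial checkpointing is optimal among schedules that only store and replay states [7].
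- **Truncation** uses the decay of the inverse of a banded matrix [4]. It replaces $N$ by a window length that grows like $\sqrt\kappa$. Already for a weakly observed random walk, $\sqrt\kappa$ is of order $N$.
- **Reversal** runs a recursion against its natural direction [10], [12]. It requires invertible steps and amplifies rounding errors at the rate at which the recursion forgets. The lost components or bits can be stored [12], [13], but that storage grows with $N$.

*b) Results.* Under the normalization (II.2) below, we obtain the following smoothers. Each computes all means and covariances to accuracy $\varepsilon$ in $O(n^4N)$ operations.

| Reads per measurement | Words of memory | Bits per word | Theorem |
|---|---|---|---|
| $n+1$ | $O(n^3)$ | $O(n\log(n\kappa/\varepsilon))$ | V.1 |
| $2n$ | $O(n^3)$ | $O(\log(n\kappa/\varepsilon))$ | V.1 |
| at most $28n+1$ | $O(n^2)$ | $O(\log(n\kappa/\varepsilon))$ | VII.1 |

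The horizon does not appear in the table, and the conditioning affects only the word length. Theorem VIII.1 shows that some models force $\Omega(N^{1/n}/n)$ bits on any algorithm limited to $n$ reads per measurement, whatever the order in which it writes the estimates. To our knowledge, these upper bounds and the threshold are new.

Some ideas are borrowed from other fields. Hopcroft and Ullman [9] showed that a two-way finite automaton can recover a computation in reverse order by making excursions over its input. The nested blocks of Section V are modeled on Simon's factorization forests [17], with a regularized determinant replacing the ideal structure of a finite semigroup. The lower bound combines counting in the style of Borodin and Cook [3] with charging by time scale, as in Pătraşcu and Demaine [15].

*c) Outline of the paper.* Section II states the linear system and the model of computation. Section III turns forward elimination into a contractive recursion. Section IV introduces the determinant that controls both algorithms. Section V presents the smoother with $n+1$ passes, and Section VI illustrates it. Section VII reduces the memory to $O(n^2)$ words. Section VIII proves the lower bound.

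## II. Smoothing systems and the model of computation

The smoothed means $\hat x_k=\mathbb E[x_k\mid z_1,\dots,z_N]$ solve $A\hat x=r$, where $A$ is symmetric positive definite and block tridiagonal [1, Section II]. Its diagonal blocks $b_k$, its subdiagonal blocks $c_k$ and the right hand side are

$$
\begin{aligned}
b_k&=Q_k^{-1}+G_{k+1}^{\top}Q_{k+1}^{-1}G_{k+1}+H_k^{\top}R_k^{-1}H_k,\\
c_k&=-Q_k^{-1}G_k,\qquad r_k=H_k^{\top}R_k^{-1}z_k .
\end{aligned}\tag{II.1}
$$

Terms containing $G_{N+1}$ are zero, and $Q_1^{-1}x_0$ is added to $r_1$. The smoothed covariances are the diagonal blocks $\Sigma_k=(A^{-1})_{kk}$.

All norms are Euclidean or spectral. We assume that the system has been scaled so that

$$
\kappa^{-1}I\preceq A\preceq I,\qquad \|r_k\|\le1\quad\text{for all }k,\tag{II.2}
$$

with $\kappa$ known. Given $0<\varepsilon\le 1/2$, the task is to output every $\hat x_k$ and $\Sigma_k$ with error at most $\varepsilon$. Our algorithms apply to every symmetric block tridiagonal system satisfying (II.2).

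*Reads and memory.* Record $k$ is the triple $(b_k,c_{k+1},r_k)$, which involves no measurement other than $z_k$. A *read* returns one record to working accuracy, with the same bits each time. Records cannot be overwritten, and outputs cannot be read back. The upper bounds do not count the cost of forming (II.1) or the positions of the read heads. Each head position would take $O(\log N)$ bits.

*Arithmetic.* Each assignment below evaluates a bounded number of sums, products, Cholesky factorizations, log-determinants, and inverses of positive definite or triangular matrices. Suppose that the operands and the inverses have norm at most $\omega$. By standard error bounds [8, Chapters 3, 8, 10], the assignment can be evaluated with absolute error at most $u$ in $O(n^3)$ scalar operations on words of $O(\log(n\omega/u))$ bits. Arithmetic is deterministic, and symmetric results are stored as symmetric matrices.

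Each algorithm has a small parameter $\eta$. In both, $n$ and $\omega$ are bounded by a fixed power of $1/\eta$, and we take $u$ to be a sufficiently large fixed power of $\eta$. The word length is then $O(\log(1/\eta))$. Implied constants are absolute unless stated otherwise.

## III. Forward elimination and a contractive recursion

We first rescale the backward sweep of RTS so that every step is a contraction.

**Lemma III.1.** *Assume (II.2), and set*

$$
\gamma=\frac1{24\kappa},\qquad \sigma=\frac{\gamma}{15\kappa^3},\qquad \delta=\frac{\sigma\varepsilon}{4}.
$$

*Let $u$ be at most a sufficiently small multiple of $\varepsilon\kappa^{-4}$. There is a deterministic procedure, the* generator, *which holds $O(n^2)$ words and whose $k$th step reads only record $k$, with the following properties.*

1. *Step $k$ takes $O(n^3)$ operations and returns, with error at most $u$, a matrix $F_k$, a vector $h_k$ and a symmetric matrix $C_k$ such that*
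$$
\|F_k\|\le1-\gamma,\qquad \|h_k\|\le\gamma,\qquad\|C_k\|\le\gamma,\qquad F_N=0 .
$$
2. *Define $y_k$ and $Y_k$ by the exact recursion*
$$
y_k=h_k+F_ky_{k+1},\qquad Y_k=C_k+F_kY_{k+1}F_k^{\top}.\tag{III.1}
$$
*Given $y_k,Y_k$ with error at most $\delta$, and the state of the generator before step $k$, one obtains $\hat x_k,\Sigma_k$ with error at most $\varepsilon$ in $O(n^3)$ operations.*

*Proof.* The generator runs forward elimination,

$$
d_k=b_k-c_kd_{k-1}^{-1}c_k^{\top},\qquad s_k=r_k-c_kd_{k-1}^{-1}s_{k-1},
$$

starting from $d_1=b_1$ and $s_1=r_1$. From now on $d_k,s_k$ denote the stored values. They are exact for a system $A'x'=r'$ in which each $b_k$ and $r_k$ has been changed by at most $u$.

The eigenvalues of $A'$ lie in $[1/(2\kappa),2]$. The pivots of a positive definite block tridiagonal matrix obey the eigenvalue bounds of that matrix [1, Theorem IV.2]. Applying this to successive leading submatrices shows that every $d_k$ is well defined and has its eigenvalues in the same interval.

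The matrix $(I-A)^j$ has at most $2j+1$ nonzero blocks in each block row, and its norm is at most $(1-1/\kappa)^j$. Summing over $j$, the norms of the blocks in any block row of $A^{-1}$ add up to at most $2\kappa^2$. Since $x'-\hat x=A^{-1}\big(r'-r-(A'-A)x'\big)$, it follows that

$$
\|x'_k\|\le3\kappa^2,\qquad \|x'_k-\hat x_k\|=O(\kappa^4u).
$$

The diagonal blocks $\Sigma'_k$ of $A'^{-1}$ satisfy $\|\Sigma'_k-\Sigma_k\|\le2\kappa^2u$.

Put $J_k=-d_k^{-1}c_{k+1}^{\top}$. The block $LDL^{\top}$ factorization of $A'$ gives

$$
x'_k=d_k^{-1}s_k+J_kx'_{k+1},\qquad \Sigma'_k=d_k^{-1}+J_k\Sigma'_{k+1}J_k^{\top},
$$

and, for every block vector $\phi$,

$$
\phi^{\top}A'\phi=\sum_i(\phi_i-J_i\phi_{i+1})^{\top}d_i(\phi_i-J_i\phi_{i+1}).
$$

Let $\Pi_1=I$ and $\Pi_{k+1}=I+J_k^{\top}\Pi_kJ_k$. Given $v$, take $\phi_k=v$, $\phi_i=J_i\phi_{i+1}$ for $i<k$, and $\phi_i=0$ for $i>k$. Then

$$
v^{\top}\Pi_kv=\|\phi\|^2\le2\kappa\,\phi^{\top}A'\phi=2\kappa\,v^{\top}d_kv\le4\kappa\|v\|^2 .
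$$

The generator also computes Cholesky factors, starting from $U_1=I$, whose stored values satisfy

$$
U_{k+1}^{\top}U_{k+1}=I+J_k^{\top}U_k^{\top}U_kJ_k+E_k,\qquad\|E_k\|\le\tfrac12 .
$$

By induction, $\frac12I\preceq U_k^{\top}U_k\preceq\frac32\Pi_k\preceq6\kappa I$. Define, as exact expressions in the stored values,

$$
F_k=U_kJ_kU_{k+1}^{-1},\qquad h_k=\sigma U_kd_k^{-1}s_k,\qquad C_k=\sigma U_kd_k^{-1}U_k^{\top}.
$$

Then

$$
F_k^{\top}F_k=I-U_{k+1}^{-\top}(I+E_k)U_{k+1}^{-1}\preceq\Big(1-\frac1{12\kappa}\Big)I,
$$

so $\|F_k\|\le1-\gamma$. Also $\|C_k\|\le12\kappa^2\sigma\le\gamma$. The identity $h_k=\sigma(U_kx'_k-F_kU_{k+1}x'_{k+1})$ gives $\|h_k\|\le6\sqrt6\,\kappa^{5/2}\sigma\le\gamma$.

The solution of (III.1) is $y_k=\sigma U_kx'_k$ and $Y_k=\sigma U_k\Sigma'_kU_k^{\top}$. Undoing this scaling multiplies errors by at most $2/\sigma$, which proves the second property. ∎

Since the generator is deterministic, all copies of it produce the same coefficients. The remaining difficulty is that the coefficients arrive in increasing order of $k$, while (III.1) runs in decreasing order.

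## IV. Characterizing windows of the recursion

Set $F_k=0$, $h_k=0$ and $C_k=0$ for $k=0$ and for $k>N$. For $t\le p$, the *window* $(t,p)$ is described by

$$
\begin{gathered}
\Phi(t,p)=F_t\cdots F_{p-1},\\
f(t,p)=\sum_{k=t}^{p-1}\Phi(t,k)h_k,\qquad D(t,p)=\sum_{k=t}^{p-1}\Phi(t,k)C_k\Phi(t,k)^{\top},
\end{gathered}
$$

with $\Phi(t,t)=I$. These three quantities can be updated from $p$ to $p+1$ using step $p$ of the generator. They define the map

$$
\mathcal W(t,p):(y,Y)\mapsto(f+\Phi y,\;D+\Phi Y\Phi^{\top}),
$$

which carries the value at $p$ of any solution of (III.1) to its value at $t$.

We measure a pair $(y,Y)$ by $\max(\|y\|,\|Y\|)$. Window maps are nonexpansive, and $(y_k,Y_k)$ and $(f,D)$ have norm at most $1$.

For parameters $0<\eta<1$ and $\beta\ge4$, define

$$
\psi(t,p)=\log_\beta\det\big(I+\eta^{-2}\Phi(t,p)^{\top}\Phi(t,p)\big).\tag{IV.1}
$$

This measures how much of the state at $p$ remains visible at $t$, at resolution $\eta$.

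**Lemma IV.1.** *Let $a\le t\le p\le q$.*

1. *We have $0\le\psi(a,p)\le\psi(t,p)\le n\log_\beta(1+\eta^{-2})$ and $\psi(t,q)\le\psi(t,p)$.*
2. *If $p-t\ge\ell:=\lceil\gamma^{-1}\ln(2n/\eta)\rceil$, then $\psi(t,p)<\log_\beta2$.*
3. *Suppose that $\psi(t,p)-\psi(a,p)\le\alpha$. Write $\Phi=\Phi(t,p)$ and $B=\Phi(a,p)$, and put*
$$
T=\Phi\,(\eta^2I+B^{\top}B)^{-1}B^{\top}.\tag{IV.2}
$$
*Then $\|T\|\le\beta^{\alpha/2}$, $\|TB\|\le1$ and $\|\Phi-TB\|\le\beta^{\alpha/2}\eta$.*
4. *We have $\psi(t,q)-\psi(a,q)\le\psi(t,p)-\psi(a,p)$.*

*Proof.* For the first statement, use

$$
\Phi(a,p)^{\top}\Phi(a,p)\preceq\Phi(t,p)^{\top}\Phi(t,p)\preceq I,\qquad \Phi(t,q)\Phi(t,q)^{\top}\preceq\Phi(t,p)\Phi(t,p)^{\top},
$$

together with $\det(I+XY)=\det(I+YX)$. For the second, $\|\Phi(t,p)\|\le\eta/(2n)$, so the determinant is at most $(1+1/(4n^2))^n<2$.

For the third, let $X=\eta^2I+B^{\top}B$. The eigenvalues of $X^{-1}(\eta^2I+\Phi^{\top}\Phi)$ are at least $1$, and their product is at most $\beta^\alpha$. Each is therefore at most $\beta^\alpha$, so $\Phi^{\top}\Phi\preceq\beta^\alpha X$. With $T'=\eta\Phi X^{-1}$ we have

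$$
\Phi-TB=\eta T',\qquad TT^{\top}+T'T'^{\top}=\Phi X^{-1}\Phi^{\top}\preceq\beta^\alpha I .
$$

Also $\|TB\|\le\|X^{-1}B^{\top}B\|\le1$.

For the fourth, let $\Omega=\Phi(a,t)^{\top}\Phi(a,t)\preceq I$, $\Omega_s=\Omega+s(I-\Omega)$ and $\Theta_p=\eta^{-2}\Phi(t,p)\Phi(t,p)^{\top}$. Differentiating $\ln\det(I+\Omega_s\Theta_p)$ in $s$ gives

$$
\big(\psi(t,p)-\psi(a,p)\big)\ln\beta=\int_0^1\operatorname{tr}\big[(I-\Omega)\,\Theta_p(I+\Omega_s\Theta_p)^{-1}\big]\,ds .
$$

The matrix $\Theta(I+\Omega_s\Theta)^{-1}=(\Theta^{-1}+\Omega_s)^{-1}$ is monotone in $\Theta\succ0$, and by continuity in $\Theta\succeq0$. Since $\Theta_q\preceq\Theta_p$, the claim follows. ∎

Windows are computed stably. Each extension multiplies the error in $\Phi$ by at most $1-\gamma/2$ and adds $O(u)$, so this error stays $O(u/\gamma)$. Each extension then adds $O(u)$ to the errors in $f$ and $D$. A window of length at most $\ell$ therefore has error $O(\ell u)$.

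## V. The cascade smoother

Fix an integer $P$ with $n<P\le2n$, and set

$$
\eta=\Big(\frac{\delta}{30P}\Big)^{P/(P-n)},\qquad\beta=(1+\eta^{-2})^{n/P}.\tag{V.1}
$$

Then $\beta\ge1/\eta\ge4$ and $\psi(t,t)=P$. We need $\psi$ only to within $\log_\beta2$.

The smoother has stages $j=0,\dots,P-1$, each with its own copy of the generator. Stage $j$ receives intervals on which $\psi$ is at least about $j$. It cuts them into intervals on which $\psi$ is at least about $j+1$.

A *job* consists of an interval $[a,e]$, a *terminal pair* at $e$, and an *initial pair* $(y^a,Y^a)$. The initial pair is always computed by applying $\mathcal W(a,e)$ to the terminal pair. For $a\le t\le p\le e$, with $T$ as in (IV.2), define

$$
\operatorname{Est}(t,p)=\Big(f(t,p)+T\big(y^a-f(a,p)\big),\;\;D(t,p)+T\big(Y^a-D(a,p)\big)T^{\top}\Big).\tag{V.2}
$$

**Algorithm V.1 (Cascade smoother).** Give stage $0$ the job $[0,N+1]$, with both pairs zero. Stage $j$ handles a job $[a,e]$ as follows.

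1. If $j<P-1$, `Set` $t_1=a$. `For` $p=a+1$ `To` $e$:
   - Extend the windows $(a,p)$ and $(t_i,p)$, where $t_i$ is the latest cut point.
   - If the computed $\psi(t_i,p)$ is less than $j+1$, `Set` $\pi_i=\operatorname{Est}(t_i,p)$ and $t_{i+1}=p$.

   At the end, with last cut point $t_m$, `Set` $\pi_m$ to the image of the terminal pair under $\mathcal W(t_m,e)$.

2. During step 1, hand the following jobs to stage $j+1$, waiting for each to finish.
   - As soon as $\pi_{i+1}$ is known, hand over $[t_i,t_{i+1}-1]$ with terminal pair $\mathcal W(t_{i+1}-1,t_{i+1})\,\pi_{i+1}$.
   - Last, hand over $[t_m,e]$ with the current terminal pair.

3. If $j=P-1$, then `For` $t=a$ `To` $e$, extend the window to $(a,t)$ and compute $\operatorname{Est}(t,t)$. If $1\le t\le N$, rescale it as in Lemma III.1 and output the result.

Note that $\pi_i$ is not used as the initial pair of the job that starts at $t_i$. Recomputing that pair from the terminal pair makes the two ends of every job consistent up to rounding. The large matrix $T$ then amplifies only rounding errors, and the approximation errors of successive stages merely add.

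**Theorem V.1.** *Assume (II.2), and let $n<P\le2n$. Algorithm V.1 outputs $\hat x_k$ and $\Sigma_k$ with error at most $\varepsilon$, in the order $k=1,\dots,N$. Each of its $P$ stages reads the records once, in increasing order. It uses $O(n^4N)$ operations and $O(n^3)$ words of*

$$
O\Big(\frac{P}{P-n}\log\frac{n\kappa}{\varepsilon}\Big)
$$

*bits.*

*Proof.* The jobs of each stage are consecutive intervals that cover $[0,N+1]$. A stage runs steps $a,\dots,e$ of its generator during the job $[a,e]$, so it reads each record once.

A stage holds its generator, the two pairs, the window $(a,p)$, and the windows and final coefficients of at most two subintervals. This is $O(n^2)$ words. It performs $O(1)$ matrix assignments per index.

By Lemma IV.1(2), a cut occurs at most $\ell$ steps after the previous one. All stored windows therefore have length at most $\ell$, and their lengths fit in $O(1)$ words. The only exception is the window $(0,p)$ of stage $0$, which is exactly zero for $p\ge1$ and need not be computed. The resource bounds follow.

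For accuracy, we show by induction that every job $[a,e]$ of stage $j$ satisfies:

- (a) $\psi(a,e)\ge j-\log_\beta2$;
- (b) its terminal pair is within $j\delta/P$ of $(y_e,Y_e)$.

Both hold at stage $0$. Suppose that they hold for a job of stage $j$. Let $(y^*_k,Y^*_k)$, $a\le k\le e$, be the exact solution of (III.1) with the stored terminal pair. By nonexpansiveness it is within $j\delta/P$ of $(y_k,Y_k)$, so its norm is at most $2$.

Consider a call to $\operatorname{Est}(t,p)$. In step 1 the cut condition gives $\psi(t,p)\le j+1+\log_\beta2$. In step 3 we have $\psi(t,t)=P=j+1$. In both cases Lemma IV.1(1) and (a) give $\psi(a,p)\ge\psi(a,e)\ge j-\log_\beta2$. Lemma IV.1(3) therefore applies with $\beta^\alpha=4\beta$, and

$$
\|\Phi-TB\|\le2\sqrt\beta\,\eta\le2\sqrt2\,\eta^{1-n/P}\le\frac{\delta}{10P}.
$$

Without rounding we would have $y^a-f(a,p)=By^*_p$ and $Y^a-D(a,p)=BY^*_pB^{\top}$. The difference between $\operatorname{Est}(t,p)$ and $(y^*_t,Y^*_t)$ would then be

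$$
\big((TB-\Phi)y^*_p,\;\;TBY^*_p(TB)^{\top}-\Phi Y^*_p\Phi^{\top}\big).
$$

Since $\|TB\|\le1$ and $\|\Phi\|\le1$, its norm is at most $4\|\Phi-TB\|\le0.4\,\delta/P$.

The windows and the initial pair have rounding errors $O(\ell u)$. Formula (V.2) amplifies these by at most $\eta^{-O(1)}$. By the choice of $u$, rounding contributes less than $\delta/(2P)$, including the window maps applied in steps 1 and 2.

Thus every terminal pair handed to stage $j+1$, and every estimate in step 3, is within $\delta/P$ of the corresponding $(y^*_k,Y^*_k)$. This proves (b) for stage $j+1$. It also shows that the estimates in step 3 are within $\delta$ of $(y_t,Y_t)$.

A job handed to stage $j+1$ is either a single point, for which $\psi=P$, or an interval whose computed $\psi$ was at least $j+1$. This proves (a). Lemma III.1 now gives the stated accuracy. ∎

The choices $P=n+1$ and $P=2n$ give the first two rows of the table in Section I.

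## VI. Numerical example

The cut points can be found by hand in a small example. Let $n=2$, $P=3$ and $\eta=2^{-60}$, so that $\beta\approx2^{80}$. Away from the endpoints, let

$$
F_k=\operatorname{diag}(2^{-1},\,2^{-1/1000}).
$$

Reversing (III.1) loses one bit per step in the first coordinate. Truncating it with error $2^{-20}$ requires a window of $20{,}000$ steps because of the second coordinate.

For a window of length $m$, the determinant in (IV.1) is

$$
(1+2^{120-2m})(1+2^{120-m/500}).
$$

Stage $0$ cuts when this falls below $\beta$, at $m\approx20{,}000$. For this stage $T=0$, so it simply truncates, with error at most about $2^{-20}$.

Stage $1$ cuts when the determinant falls below $\beta^2$, at $m=40$. It obtains the fast coordinate from the next $40$ records and the slow coordinate from the initial pair of its job.

Stage $2$ sees only windows of length at most $39$, and reverses both coordinates. There is thus one pass for each time scale and one more for the output. Section VIII shows that this pattern cannot be avoided.

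## VII. A smoother with the memory of a filter

The cascade keeps $P$ copies of the generator. We now keep only two, so that the number of words is of the same order as for a Kalman filter. One copy stays at the current output time $t$. The other, the *scout*, is restarted from $t$ whenever more information is needed.

In this section set

$$
\beta=\frac{10^{11}n^4}{\gamma^2\delta},\qquad\eta=\beta^{-7},\qquad\theta=\frac1{2000\,n\beta^3}.
$$

Then $0\le\psi<14n+1$.

A scout launched at $t$ builds the windows $(t,p)$ for $p=t,t+1,\dots$ and stops at some position $e$. We say that it *passes* the positions in $[t,e)$. The *owner* of $p$ is the last completed scout that passed $p$, and $a(p)$ is its launch time. Positions not yet passed belong to a fictitious scout launched at time $0$. For $p\ge t$ define the *gap*

$$
g(p)=\psi(t,p)-\psi(a(p),p)\ge0 .
$$

To estimate gaps, we store a nonincreasing function $\chi(p)$, $p\ge t$, with values in $\frac18\mathbb Z$, such that

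$$
|\chi(p)-\psi(a(p),p)|\le\tfrac18 .\tag{VII.1}
$$

Initially $\chi=0$. A scout computes each $\psi(t,p)$ to within $\frac1{16}$, rounds it to $\frac18\mathbb Z$, and takes the running minimum $\tilde\psi(p)$. Since $\psi(t,\cdot)$ is nonincreasing, $|\tilde\psi(p)-\psi(t,p)|\le\frac18$.

The scout calls $p$ *fresh* if $\tilde\psi(p)-\chi(p)\le\frac54$, and *stale* if $\tilde\psi(p)-\chi(p)\ge\frac{11}4$. Hence

$$
g(p)<1\ \Rightarrow\ \text{fresh}\ \Rightarrow\ g(p)\le\tfrac32,\qquad
g(p)\ge3\ \Rightarrow\ \text{stale}\ \Rightarrow\ g(p)\ge\tfrac52 .\tag{VII.2}
$$

The smoother also stores a symmetric matrix $K$, together with approximations $\xi$ of $Ky_t$ and $\Xi$ of $KY_tK$. We use any test that accepts the stored $K$ when $K\succeq3\theta I$ and rejects it unless $K\succeq\theta I$. Attempting a Cholesky factorization of $K-2\theta I$ is such a test.

**Algorithm VII.1 (Scout smoother).** `Set` $K=0$, $\xi=0$, $\Xi=0$. `For` $t=1$ `To` $N$:

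1. `While` $K$ is rejected:
   - Launch a scout from $t$. Run it to the first stale position, and stop it at the first fresh position $e$ after that.
   - With $(\Phi,f,D)$ the window $(t,e)$, `Set` $W=(I+\eta^{-2}\Phi\Phi^{\top})^{-1}$ and then, in order,
$$
\xi\leftarrow\xi+Wf,\qquad\Xi\leftarrow\Xi+(K+W)D(K+W)-KDK,\qquad K\leftarrow K+W .
$$
   - `Set` $\chi(p)=\max(\tilde\psi(p),\chi(e))$ for $t\le p<e$.

2. Rescale $(K^{-1}\xi,\;K^{-1}\Xi K^{-1})$ as in Lemma III.1 and output the result.

3. Run step $t$ of the generator and `Set`, in order,
$$
\xi\leftarrow F_t^{\top}(\xi-Kh_t),\qquad\Xi\leftarrow F_t^{\top}(\Xi-KC_tK)F_t,\qquad K\leftarrow F_t^{\top}KF_t .
$$

The update of $\chi$ keeps it nonincreasing. It also preserves (VII.1), because $\chi(e)\le\psi(t,p)+\frac18$ for $t\le p<e$. Both $\chi$ and $\tilde\psi$ have $O(n)$ jumps, and we store only the jumps.

For the analysis, list in order of launch the scouts that own some position $p\ge t$. Number them $0,1,\dots,m$, with $0$ the fictitious scout. Let $a_j$ and $e_j$ be their launch and stopping positions, and put $e_0=\infty$ and $e_{m+1}=t$. Among the positions $p\ge t$, scout $j$ owns exactly $[e_{j+1},e_j)$.

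Scout $j-1$ already owned $e_j$ when scout $j$ stopped there, and $e_j$ was fresh at that moment. Therefore

$$
\psi(a_j,e_j)-\psi(a_{j-1},e_j)\le\tfrac32,\qquad j=1,\dots,m.\tag{VII.3}
$$

**Lemma VII.1.** *As long as every scout finds a stale position, each position is passed at most $28n$ times.*

*Proof.* Fix $p$. Call a pass over $p$ *paid* if $g(p)\ge1$ when the scout is launched. The quantity $\psi(a(p),p)$ never decreases, lies in $[0,14n+1)$, and increases by at least $1$ at each paid pass. There are thus at most $14n$ paid passes.

Let $i$ be the index of the owner of $p$ in the list. Equivalently, $i$ is the number of real scouts that own a position at or after $p$. It starts at $0$, changes only when $p$ is passed, and increases by at most $1$ per pass. It suffices to show that every unpaid pass decreases $i$.

In an unpaid pass $g(p)<1$, so $p$ is fresh. The scout did not stop at $p$, so its first stale position $q$ lies beyond $p$. If $q$ were owned by scout $i$, Lemma IV.1(4) would give $g(q)\le g(p)<1$. If $q$ were owned by scout $i-1$, then $q\ge e_i$, and the same lemma with (VII.3) would give

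$$
g(q)=\big[\psi(t,q)-\psi(a_i,q)\big]+\big[\psi(a_i,q)-\psi(a_{i-1},q)\big]\le g(p)+\tfrac32<\tfrac52 .
$$

Both conclusions contradict (VII.2), so the owner of $q$ has index at most $i-2$. The new scout passes $q$. It therefore removes scouts $i$ and $i-1$ from the list and adds only itself, so the index of the owner of $p$ decreases. ∎

Given the launch and stopping positions used so far, the exact value of $K$ at time $t$ is

$$
K=\sum_{\text{scouts }(a,e)}\Phi(a,t)^{\top}\,W_{a,e}\,\Phi(a,t),\tag{VII.4}
$$

where $W_{a,e}$ is the matrix $W$ of the window $(a,e)$. The next lemma shows that a rejected $K$ implies a stale position.

**Lemma VII.2.** *If $g(p)\le3$ for all $p\ge t$, then the matrix (VII.4) satisfies $K\succeq4\theta I$.*

*Proof.* Put $\Lambda=\beta^{3/2}$. For $j=0,\dots,m$, apply Lemma IV.1(3) with $a=a_j$ and $p=e_{j+1}$. This gives matrices $T_j$ with $\|T_j\|\le\Lambda$ such that $Z_j=T_j\Phi(a_j,t)$ satisfies

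$$
\|(I-Z_j)\Phi(t,e_{j+1})\|\le\Lambda\eta .\tag{VII.5}
$$

We have $Z_0=0$ because $F_0=0$. We have $\|I-Z_m\|\le\Lambda\eta\le\frac12$ because $e_{m+1}=t$. In particular $m\ge1$.

For $j\ge1$, write

$$
Z_j-Z_{j-1}=V_j\Phi(a_j,t),\qquad V_j=T_j-T_{j-1}\Phi(a_{j-1},a_j).
$$

Then $\|V_j\|\le2\Lambda$. Using (VII.5) for $j$ and $j-1$, together with $e_{j+1}\le e_j$, we get

$$
\|V_j\Phi(a_j,e_j)\|=\|(Z_j-Z_{j-1})\Phi(t,e_j)\|\le2\Lambda\eta .
$$

With $W_j=W_{a_j,e_j}$, these two bounds give $V_jW_j^{-1}V_j^{\top}\preceq8\Lambda^2I$. For a unit vector $v$, telescoping and the Cauchy-Schwarz inequality yield

$$
\tfrac12\le\|Z_mv\|\le\sqrt8\,\Lambda\sum_{j=1}^m\|W_j^{1/2}\Phi(a_j,t)v\|\le\sqrt{8m}\,\Lambda\,(v^{\top}Kv)^{1/2}.
$$

The proof of Lemma VII.1, applied at $p=t$, shows that $m\le14n$. Hence $v^{\top}Kv\ge1/(448\,n\beta^3)\ge4\theta$. ∎

**Theorem VII.1.** *Assume (II.2). Algorithm VII.1 outputs $\hat x_k$ and $\Sigma_k$ with error at most $\varepsilon$, in the order $k=1,\dots,N$. It reads each record at most $28n+1$ times. It uses $O(n^4N)$ operations and $O(n^2)$ words of $O(\log(n\kappa/\varepsilon))$ bits.*

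*Proof.* Suppose inductively that every scout so far has found a stale position. By Lemma IV.1(2) and (VII.2), each of them stopped within $\ell$ steps. Each passed its own launch position, so at most $28n$ scouts were launched at any one time. By (VII.4), $\|K\|\le\mu:=28n/\gamma$.

Compare the stored $K,\xi,\Xi$ with their exact values for the same launch and stopping positions. Step 1 adds a local error to each of them. Step 3 multiplies the existing error in each by at most $1-\gamma/2$ and adds a local error. The local errors in $K$ are at most $\eta^{-O(1)}u$. Those in $\xi$ and $\Xi$ are at most $\eta^{-O(1)}$ times the sum of $u$ and the error in $K$. Summing geometric series, all three errors are at most $\eta^{-O(1)}u$, uniformly in $t$. In particular the error in $K$ is at most $\theta/2$.

If the stored $K$ is now rejected, then the exact $K$ does not satisfy $K\succeq4\theta I$. By Lemma VII.2, some gap exceeds $3$, and the next scout finds a stale position. This completes the induction.

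Lemma VII.1 now bounds the reads made by scouts, and step 3 adds one read per record. Each read is accompanied by $O(n^3)$ operations. The memory consists of two generators, $O(1)$ further matrices, and $O(n)$ jumps whose distances from $t$ are at most $\ell$.

It remains to bound the residuals $\xi-Ky_t$ and $\Xi-KY_tK$ of the exact values. The singular values of $W\Phi$ have the form $s/(1+s^2/\eta^2)$, so $\|W\Phi\|\le\eta/2$. Step 1 changes the two residuals by

$$
-W\Phi y_e\qquad\text{and}\qquad-W\Phi Y_e\Phi^{\top}(K+W)-K\Phi Y_e\Phi^{\top}W,
$$

which have norms at most $\eta$ and $\mu\eta$. By (III.1), step 3 replaces the residuals by

$$
F_t^{\top}(\xi-Ky_t)\qquad\text{and}\qquad F_t^{\top}(\Xi-KY_tK)F_t .
$$

They therefore never exceed $\mu\eta$ and $\mu^2\eta$. In step 2 the exact $K$ satisfies $K\succeq\frac\theta2I$, so the error of the pair computed there, before rounding, is at most

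$$
\frac{4\mu^2\eta}{\theta^2}\le\frac{1.3\times10^{10}\,n^4}{\gamma^2\beta}\le\frac\delta2 .
$$

Rounding adds at most $\delta/2$, and Lemma III.1 completes the proof. ∎

## VIII. A lower bound for all smoothers

A *program with $S$ bits of memory* has at most $2^S$ states, including a fixed initial state. In each state it does one of three things:

- it reads $z_p$, for an index $p$ determined by the state, and moves to a state that depends on the value read;
- it writes an index $t$ and a complete estimate of $\hat x_t$, both determined by the state, and moves to another state;
- it halts.

Every index must be written once, in any order. The program may depend arbitrarily on the model, and computation between reads is free.

Let $1\le\nu\le n$, and let $N=M^\nu\ge\max(n,256)$ for an integer $M$. Put $\rho_i=1-1/(2M^i)$ for $i\le\nu$ and $\rho_i=0$ for $i>\nu$. Consider the stationary model

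$$
\begin{gathered}
x_0=0,\qquad G_k=G=\operatorname{diag}(\rho_1,\dots,\rho_n),\qquad Q_1=I,\qquad Q_k=I-G^2\quad(k\ge2),\\
H_k=(1,\dots,1),\qquad R_k=R=N^8 .
\end{gathered}\tag{VIII.1}
$$

The $i$th coordinate of the state has prior covariance $\Gamma_i=(\rho_i^{|t-p|})_{t,p}$. Its eigenvalues lie between $(1-\rho_i)/(1+\rho_i)\ge1/(4N)$ and $N$. Hence $N^{-1}I\preceq A\preceq5NI$. For the inputs below, division by $5N$ gives (II.2) with $\kappa=5N^2$.

**Theorem VIII.1.** *Suppose that a program with $S$ bits of memory computes all smoothed means of (VIII.1) with error at most $N^{-11}$, for at least half of the inputs $z\in\{0,\dots,N^2-1\}^N$. Then on some input it makes at least*

$$
\Big(\nu+1-\frac{15\,\nu S}{N^{1/\nu}}\Big)N
$$

*reads.*

*Proof.* The sequence of $i$th coordinates of the smoothed means is

$$
\hat x^{(i)}=\Gamma_i\Big(RI+\sum_l\Gamma_l\Big)^{-1}z .
$$

Since $\|\Gamma_l\|\le N$, $n\le N$ and $\|z\|\le N^{5/2}$, we have $\|R\hat x^{(i)}-\Gamma_iz\|\le N^{-5/2}$. A correct output for index $t$ therefore determines every $(\Gamma_iz)_t$ to within $N^{-2}$.

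For $i=0,\dots,\nu$, divide $\{1,\dots,N\}$ into consecutive *blocks of level $i$*, each of length $M^i$. On a given input, let $\tau(B)$ be the moment of the first write whose index is in the block $B$. A position $p$ lies in blocks $B_1\subset\dots\subset B_\nu$ of levels $1,\dots,\nu$. These divide the run into $\nu+1$ disjoint phases for $p$:

- phase $\nu$ is the time before $\tau(B_\nu)$;
- phase $i$, for $1\le i<\nu$, is the time between $\tau(B_{i+1})$ and $\tau(B_i)$;
- phase $0$ is the time after $\tau(B_1)$.

Say that $p$ is *missed in phase $i$* if $z_p$ is not read during that phase. We will find an input on which few positions are missed in each phase.

The program has at least $N$ writing states, so $S\ge\log_2N$. Put

$$
L=\lceil S/\log_2N\rceil+1,\qquad\Delta=\lceil4\log_2N\rceil .
$$

Then $2^SN^{-L}\le1/N$ and $L+2\le L\Delta\le15S$. We show that a correctly solved input has a short description in each of three cases.

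*Case 1: some $p$ is missed in phase $\nu$.* Describe $z$ by $p$ and the other $N-1$ entries. From these one can run the program up to its first write. That write gives some $(\Gamma_\nu z)_t$, in which $z_p$ has coefficient at least $\rho_\nu^N\ge\frac12$. The integer $z_p$ is thus determined. Such inputs form a fraction at most $N/N^2=1/N$ of all inputs.

*Case 2: for some $1\le i<\nu$, a block $B'$ of level $i+1$ has at least $L\Delta$ sub-blocks of level $i$ that contain a position missed in phase $i$.* Choose $L$ of these sub-blocks whose indices are congruent modulo $\Delta$, and one missed position in each. Describe $z$ by $i$, the state at $\tau(B')$, the $L$ chosen positions, and the other $N-L$ entries.

To decode, run the program from the given state. Let $p$ be a chosen position and $B$ its sub-block. Before the program reads $z_p$, it writes an index $t\in B$. The coefficient of $z_p$ in $(\Gamma_iz)_t$ is at least $\rho_i^{M^i}\ge\frac12$. Since also $\rho_i^{M^i}\le \exp(-1/2)$, the other chosen entries contribute at most

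$$
2N^2\sum_{j\ge1}\exp\Big(-\frac{j\Delta-1}{2}\Big)\le4N^2\exp(-\Delta/2)<\tfrac18 .
$$

So $z_p$ is determined before the simulation needs it, and the decoder recovers all of $z$. For each $i$, such inputs form a fraction at most $2^SN^L/N^{2L}\le1/N$.

*Case 3: a block $B$ of level $1$ has at least $L$ interior positions missed in phase $0$.* Describe $z$ by the state at $\tau(B)$, by $L$ of these positions, and by the other entries. The omitted entries are never read again, so the program can be run to the end. This yields $\zeta_t=(\Gamma_1z)_t$ to within $N^{-2}$ for all $t\in B$. For an interior position $p$,

$$
(1+\rho_1^2)\zeta_p-\rho_1(\zeta_{p-1}+\zeta_{p+1})=(1-\rho_1^2)z_p .
$$

Since $1-\rho_1^2\ge1/(2N)$, this gives $z_p$ to within $8/N<\frac12$. These inputs again form a fraction at most $1/N$.

Together the three cases cover a fraction at most $(\nu+1)/N<\frac12$ of the inputs. Some correctly solved input therefore falls under none of them. On that input:

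- no position is missed in phase $\nu$;
- at most $(N/M^{i+1})\,L\Delta\,M^i\le15SN/M$ positions are missed in phase $i$, for $1\le i<\nu$;
- at most $(N/M)(L+2)\le15SN/M$ positions are missed in phase $0$.

Reads of the same position in different phases are distinct. The number of reads is thus at least $(\nu+1)N-15\nu SN/M$. ∎

**Corollary VIII.1.** *Fix $n$ and a positive integer $P$. Consider smoothing problems satisfying (II.2) with $\kappa=5N^2$, to be solved with accuracy $\varepsilon=N^{-11}$. Let $S_P(N)$ be the least number of bits, including head positions, with which all of them can be solved in at most $PN$ reads. With implied constants depending on $n$:*

1. *If $P\le n$ and $N$ is a sufficiently large $P$th power, then*
$$
\frac{N^{1/P}}{15P}\le S_P(N)=O(N^{1/P}\log N).
$$
2. *If $P\ge n+1$, then $S_P(N)=O(\log N)$.*

*Proof.* The lower bound is Theorem VIII.1 with $\nu=P$.

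The first upper bound is ordinary checkpointing. Divide the horizon into $M=N^{1/P}$ pieces, store the generator state at the start of each, and treat the pieces recursively from last to first. At depth $P$, store the $M$ coefficient triples and apply (III.1). This reads each record $P$ times and holds $O(PMn^2)$ words. Since (III.1) is contractive, words of $O(\log N)$ bits suffice.

The second statement is Theorem V.1 with $n+1$ stages. ∎

## IX. Conclusions

For polynomially conditioned problems and polynomial accuracy, the state dimension determines how often a smoother with small memory must read its data. With at most $n$ reads per measurement, checkpointing is optimal in the worst case, up to a logarithmic factor for fixed $n$. One further read reduces the memory from a power of $N$ to a logarithm. With a constant factor more reads, the number of words falls to the order needed by a Kalman filter.

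The upper bounds hold for all symmetric positive definite block tridiagonal systems with known eigenvalue bounds. Beyond Lemma III.1, they use only that a contractive backward recursion has coefficients that can be generated going forward.

These are complexity results. We have not optimized the word lengths, which exceed double precision, and both algorithms use $O(n)$ times as many operations as RTS. When $\log N$ is small compared with $n$, checkpointing makes fewer reads. It remains open whether exactly $n+1$ reads can be combined with $O(n^2)$ words of $O(\log(n\kappa/\varepsilon))$ bits.

## References

[1] A. Y. Aravkin, B. M. Bell, J. V. Burke, and G. Pillonetto. Kalman smoothing and block tridiagonal systems: new connections and numerical stability results. arXiv:1303.5237, 2013.

[2] J. Binder, K. Murphy, and S. Russell. Space-efficient inference in dynamic probabilistic networks. In *Proc. IJCAI*, 1997.

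[3] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 11, 1982.

[4] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43, 1984.

[5] D. C. Fraser and J. E. Potter. The optimum linear smoother as a combination of two optimum linear filters. *IEEE Trans. Automat. Control*, 14, 1969.

[6] A. Griewank. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.*, 1, 1992.

[7] J. Grimm, L. Pottier, and N. Rostaing-Schmidt. Optimal time and minimum space-time product for reversing a certain class of programs. In *Computational Differentiation: Techniques, Applications, and Tools*. SIAM, 1996.

[8] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition, 2002.

[9] J. E. Hopcroft and J. D. Ullman. An approach to a unified theory of automata. *Bell System Tech. J.*, 46, 1967.

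[10] W. Khreich, E. Granger, A. Miri, and R. Sabourin. On the memory complexity of the forward-backward algorithm. *Pattern Recognition Letters*, 31, 2010.

[11] N. Krämer. Numerically robust fixed-point smoothing without state augmentation. *Trans. Machine Learning Research*, 2025. arXiv:2409.20004.

[12] D. Krylov, A. Karamzade, and R. Fox. Moonwalk: inverse-forward differentiation. In *Proc. AISTATS*, 2026. arXiv:2402.14212.

[13] D. Maclaurin, D. Duvenaud, and R. P. Adams. Gradient-based hyperparameter optimization through reversible learning. In *Proc. ICML*, 2015.

[14] D. Q. Mayne. A solution of the smoothing problem for linear dynamic systems. *Automatica*, 4, 1966.

[15] M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.*, 35, 2006.

[16] H. E. Rauch, F. Tung, and C. T. Striebel. Maximum likelihood estimates of linear dynamic systems. *AIAA J.*, 3, 1965.

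[17] I. Simon. Factorization forests of finite height. *Theoret. Comput. Sci.*, 72, 1990.
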